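# Resampling a Sparse Exchangeable Network: The Node Jackknife Minus the Link Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference from one exchangeable network with bounded average degree, when the randomness of the network counts as sampling error. Links form independently given i.i.d. latent types, according to an unknown, uniformly integrable kernel. We consider statistics for which the effect of deleting a node or a link is approximately local in mean square. We show that every such statistic is asymptotically normal, and that its variance is consistently estimated by the leave-one-node-out jackknife minus the leave-one-link-out jackknife. No rate of decay, bandwidth or estimate of the kernel is needed. If the limiting variance is nonsingular, a rescaled wild bootstrap is consistent for the smooth function model. Under boundedness conditions, the results cover averages of neighborhood features, the mean outcome of a linear-in-means model with any peer effect in $(-1,1)$, and the size of the giant component. The method requires the deletion effects to be computable. Some such knowledge is necessary: we exhibit contiguous models of homophily and of contagion under which the sample mean has different variances.

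**Keywords.** Network jackknife; Wild bootstrap; Sparse exchangeable network; Latent homophily; Hoeffding decomposition; Euler characteristic.

## 1. Introduction

Our goal is to obtain standard errors and confidence sets for statistics of a single sparse network, accounting for the formation of that network. Kojevnikov (2021) develops a block bootstrap and a dependent wild bootstrap for the network dependent processes of Kojevnikov, Marmer and Song (2021, hereafter KMS). That theory, like its high-dimensional counterpart in Sasaki and Zheng (2026), holds the network fixed.

Conditioning on the network has two costs. First, these bootstrap results assume that all observations have the same conditional mean. This excludes degrees, centralities and most outcomes that depend on a node's position. Second, the dependence must decay quickly relative to the growth of neighborhoods. For random networks with maximal expected degree $\pi>1$, Condition NF of KMS asks for decay faster than $\pi^{-3s}$ at distance $s$. This restricts the strength of both homophily and peer effects.

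A separate literature treats the network as random and exchangeable. Snijders and Borgatti (1999) use a jackknife that deletes nodes. Lin, Lunde and Sarkar (2020) prove that the node jackknife is conservative in expectation, and that it is consistent for subgraph counts when the expected degree diverges. The bootstrap of Green and Shalizi (2022) and the applications of subsampling in Lunde and Sarkar (2023) also concern diverging degrees. For counts of fixed patterns, Bickel, Chen and Levina (2011) give limit theorems, and Bhattacharyya and Bickel (2015) estimate variances by counting overlapping copies. Li and Lunde (2026) justify the usual standard error for spatial autoregressions on sparse graphons when the sample is a vanishing fraction of the population.

We know of no general consistent variance estimator for a fully observed network of this kind with bounded average degree. Two obstacles arise in this regime. The kernel cannot always be estimated consistently (Mossel, Neeman and Sly, 2015), which undermines simulation from a fitted model. Moreover, statistics are not asymptotically linear in the nodes. Interactions of every order contribute to the variance, and the node jackknife counts an interaction among $k$ nodes $k$ times.

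We show that one correction removes this bias at all orders. Let $\Delta_i$ and $\Delta_e$ be the changes in a statistic $S$ caused by deleting node $i$ and link $e$. For an ordinary graph, and under the integrability and locality conditions of Section 2,

$$
\operatorname{Var}(S)=\sum_{\text{nodes}}(\Delta_i-\bar\Delta)^2-\sum_{\text{links}}\Delta_e^2+o_p(n).
$$

The reason is that the interactions which matter are indexed by trees, and a tree has one more node than it has links. The same fact yields a central limit theorem. Links may also join more than two nodes, so the model allows for clustering.

Several ingredients have precedents. For statistics that are sums over dyads, subtracting a dyad-level term is familiar from Fafchamps and Gubert (2007) and Cameron, Gelbach and Miller (2011); see Graham (2020) for the jackknife form. We use the orthogonal decomposition of Efron and Stein (1981), indexed by graphs as in Janson and Nowicki (1991). Our locality condition is a version of the stabilization of Penrose and Yukich (2001), and our use of Stein's method is related to Chatterjee (2008). Central limit theorems under related conditions are known for other sparse models (Barbour and Röllin, 2019; Leung and Moon, 2019; Cao, 2021). Expressions of the form "site term minus link term" are the basis of the heuristic cavity method (Mézard and Parisi, 2001; Rivoire, 2005). Our contribution is the variance formula for general nonlinear statistics, together with normality and consistent estimation under an unknown kernel.

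Section 2 describes the model. Section 3 states the main theorem and the identity behind it. Section 4 contains the bootstrap, the applications and the impossibility result. Proofs are collected in Appendices A and B.

## 2. The Setup

Fix $K\ge2$ and let $N_n=\{1,\dots,n\}$. A *potential link* is a set $e\subset N_n$ with $2\le|e|\le K$. Let $\xi_i$, $U_e$ and $V_e$ be independent and uniform on $[0,1]$. The link $e$ is present if

$$
n^{|e|-1}U_e\le\kappa_n(\xi_i:i\in e),
$$

where the *kernel* $\kappa_n$ is nonnegative, measurable and symmetric for each number of arguments. Let $\mathcal L_n$ be the set of present links. The marked network $G_n$ consists of the nodes with marks $\xi_i$ and the present links with marks $V_e$.

For $K=2$ this is the sparse graphon model of Bollobás, Janson and Riordan (2007). Larger links represent groups, such as teams or households, and generate clustering (Bollobás, Janson and Riordan, 2011). The researcher observes the links, node attributes that are functions of $\xi_i$, and link attributes that are functions of $V_e$ and the types in $e$. Because the same types drive attributes and links, homophily is unrestricted.

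**Assumption 2.1.** For $2\le k\le K$, the sequence $\{\kappa_n(\xi_1,\dots,\xi_k)\}$ is uniformly integrable.

Any fixed integrable kernel qualifies, as does any uniformly bounded sequence of kernels. No smoothness is imposed. Sparse random geometric graphs are excluded.

A *statistic* is a measurable $\mathbb R^v$-valued function $S_n$ of finite marked networks that is invariant to relabeling of nodes. It is scaled like a sum, and we write

$$
\hat\theta_n=S_n(G_n)/n,\qquad \theta_n=\mathrm E\hat\theta_n,\qquad \Sigma_n=\operatorname{Var}(\sqrt n\,\hat\theta_n).
$$

Let $G_n-i$ be the network without node $i$ and without the links containing it. Let $G_n-e$ be the network without link $e$. The *deletion effects* are

$$
\Delta_i=S_n(G_n)-S_n(G_n-i),\qquad \Delta_e=S_n(G_n)-S_n(G_n-e),
$$

so that $\Delta_e=0$ if $e$ is absent. They are computable whenever $S_n$ is a known function of the observed links and attributes.

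Two nodes are adjacent if they share a link. For a node or link $x$, let $B_r(x)$ be the marked subnetwork induced by the nodes within distance $r$ of $x$, with $x$ distinguished.

**Assumption 2.2.** $\mathrm E\|S_n(G_n)\|^2<\infty$. For every $\epsilon>0$ there are $r,M<\infty$ such that, for all large $n$,

$$
\mathrm E\|\Delta_1-a_n(B_r(1))\|^2+\frac1n\,\mathrm E\sum_{e\in\mathcal L_n}\|\Delta_e-b_n(B_r(e))\|^2\le\epsilon
$$

for some label-invariant measurable functions $a_n,b_n$ with norm at most $M$.

The assumption concerns the deletion effects, and the statistic itself need not be a sum of local terms. The radius $r$ may grow arbitrarily fast as $\epsilon\to0$. Neither $r$ nor the approximating functions enter the procedure.

**Example 2.1.** Suppose that the kernels are uniformly bounded and $S_n=\sum_jf_n(B_r(j))$ for a fixed $r$. Suppose also that $\|f_n(B)\|\le C|B|^q$, where $|B|$ counts nodes and links. The effect of deleting $x$ is a function of $B_{2r}(x)$, and its norm is at most $2C|B_{2r}(x)|^{q+1}$. Neighborhood sizes have bounded moments by (B.1) below, so Assumption 2.2 follows by truncation. This covers degree frequencies, local clustering coefficients, and the sample moments of bounded attributes and their neighborhood averages.

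**Remark.** The kernel and the statistic may depend on a common shock that is independent of $(\xi,U,V)$. If the assumptions hold for almost every realization of the shock, then our conclusions hold conditionally on it almost surely, as in Kojevnikov (2021, 2026).

## 3. The Node–Link Jackknife

With $\bar\Delta=n^{-1}\sum_i\Delta_i$, define

$$
\hat J_n=\frac1n\sum_{i\in N_n}(\Delta_i-\bar\Delta)(\Delta_i-\bar\Delta)^\top,\qquad
\hat L_n=\frac1n\sum_{e\in\mathcal L_n}(|e|-1)\Delta_e\Delta_e^\top,
$$

and let

$$
\hat\Sigma_n=\hat J_n-\hat L_n .
$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then:*

*(a) The sequence $\{\Sigma_n\}$ is bounded and*

$$
\Sigma_n=\operatorname{Var}(\Delta_1)-\mathrm E\hat L_n+o(1).
$$

*(b) $\mathrm E\|\hat\Sigma_n-\Sigma_n\|\to0$.*

*(c) $\sqrt n(\hat\theta_n-\theta_n)\to\mathcal N(0,\Sigma)$ in distribution along every subsequence on which $\Sigma_n\to\Sigma$.*

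Consequently, the usual node jackknife $\hat J_n$ is consistent if and only if $\hat L_n\to0$ in probability. For the average degree in a graph with $\kappa_n\equiv\lambda$, we have $\hat J_n\to4\lambda$ and $\hat L_n\to2\lambda$, so it overstates the variance by a factor of two.

**Remark.** Bounded deletion effects do not suffice for the theorem. Let $K=2$ and $\kappa_n\equiv1$, and let $S_n$ indicate that the number of links is even. Then $\Sigma_n\to0$, whereas $\hat J_n\le1/4$ and $\hat L_n\to1/2$ in probability.

### 3.1. The role of the Euler characteristic

Let $v=1$ and $S=S_n(G_n)$. Identify nodes with singletons, and let $\mathcal I_n$ consist of all nodes and potential links. Put $\zeta_{\{i\}}=\xi_i$ and $\zeta_e=(U_e,V_e)$. Let $\mathrm E_\alpha$ denote integration over $\zeta_\alpha$. Every square-integrable function $Z$ of these variables has the orthogonal decomposition

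$$
Z=\sum_{H\subset\mathcal I_n}Z_H,\qquad Z_H=\prod_{\alpha\in H}(I-\mathrm E_\alpha)\prod_{\alpha\notin H}\mathrm E_\alpha\,Z .
$$

We view $H$ as a network on the node set $N(H)=\bigcup_{\alpha\in H}\alpha$. Define

$$
\ell(H)=\sum_{\alpha\in H}(|\alpha|-1),\qquad \chi(H)=|N(H)|-\ell(H),\qquad s(H)=|N(H)|+\ell(H).
$$

Adding a link $e$ lowers the number of components by at most $|e|-1$. Hence the Euler characteristic $\chi(H)$ is at most the number of components of $H$. We call $H$ a *tree* if it is connected and $\chi(H)=1$, and we write $\mathcal T$ for the set of trees.

The parts of $Z$ that involve a given node or link are

$$
D_iZ=Z-\mathrm E[Z\mid\zeta_\alpha:i\notin\alpha]=\sum_{H:\,i\in N(H)}Z_H,\qquad
D_eZ=Z-\mathrm E_eZ=\sum_{H\ni e}Z_H .
$$

Let

$$
\mathcal B(Z,Z')=\sum_i\mathrm E[D_iZ\,D_iZ']-\sum_e(|e|-1)\mathrm E[D_eZ\,D_eZ'],
$$

$$
\mathcal A(Z)=\sum_i\mathrm E(D_iZ)^2+\sum_e(|e|-1)\mathrm E(D_eZ)^2 .
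$$

Here and below, an unrestricted sum over $e$ runs over all potential links.

**Proposition 3.1.** *For every $n$ and all square-integrable $Z$ and $Z'$, we have $\mathcal B(Z,Z')=\sum_H\chi(H)\mathrm E[Z_HZ'_H]$ and*

$$
|\operatorname{Cov}(Z,Z')-\mathcal B(Z,Z')|^2\le\mathcal A(Z')\sum_{H\notin\mathcal T}s(H)\,\mathrm EZ_H^2 .
$$

Thus the node term minus the link term reproduces covariances exactly on trees. The next result shows that only trees matter. It also shows that the operators $D_i$ and $D_e$, which require knowledge of the model, can be replaced with deletions.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2,*

$$
\frac1n\sum_{H\notin\mathcal T}s(H)\,\mathrm ES_H^2\to0 \tag{3.1}
$$

*and*

$$
\mathrm E\big(D_1S-(\Delta_1-\mathrm E\Delta_1)\big)^2+\frac1n\sum_e\mathrm E(D_eS-\Delta_e)^2\to0. \tag{3.2}
$$

## 4. Bootstrap and Applications

### 4.1. Wild bootstrap

Following Kojevnikov (2021), we consider

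$$
T_{1,n}=\sqrt n\,\|\hat\theta_n-\theta_n\|,\qquad T_{2,n}=\sqrt n\,\big(\phi(\hat\theta_n)-\phi(\theta_n)\big),
$$

where $\phi:\mathbb R^v\to\mathbb R$ is continuously differentiable. Ratios, assortativity coefficients and regression coefficients are of the second type.

The matrix $\hat\Sigma_n$ may have negative eigenvalues in finite samples. Let $\hat\Sigma_{n,+}$ be obtained by setting them to zero. Draw i.i.d. multipliers $w_i$, independently of the data, from a fixed law with mean zero and variance one. Define

$$
\hat\theta_n^*=\hat\theta_n+\hat\Sigma_{n,+}^{1/2}\,\hat J_n^{-1/2}\,\frac1n\sum_iw_i(\Delta_i-\bar\Delta),
$$

using a generalized inverse if necessary. The bootstrap statistics $T_{j,n}^*$ replace $(\hat\theta_n,\theta_n)$ with $(\hat\theta_n^*,\hat\theta_n)$.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that the smallest eigenvalue of $\Sigma_n$ is eventually bounded away from zero. Then, for $j=1$,*

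$$
\sup_t\big|\mathrm P(T_{j,n}^*\le t\mid G_n)-\mathrm P(T_{j,n}\le t)\big|\to0\quad\text{in probability},
$$

*and the bootstrap quantiles give asymptotically exact coverage. If $\theta_n\to\theta$ and $\nabla\phi(\theta)\ne0$, the same holds for $j=2$.*

### 4.2. Peer effects

Let $A_{ij}$ be the number of links containing both $i$ and $j\ne i$, with $A_{ii}=0$. Let $\tilde A$ be the row-normalized version of $A$, with zero rows for isolated nodes. Consider the linear-in-means model

$$
Y=\beta\tilde AY+u,\qquad u_i=u(\xi_i).
$$

This is an autoregression of the Cliff–Ord type discussed by Kojevnikov (2021), but the shocks may depend arbitrarily on the types that generate the links. Let $S_n=\sum_iY_i$. Its deletion effects are obtained by solving the model on the reduced network with the shocks held fixed.

**Proposition 4.2.** *Suppose that the kernels are uniformly bounded, $u(\cdot)$ is bounded and $|\beta|<1$. Then Assumption 2.2 holds. If $\hat\beta\to\beta$ in probability, then computing $\hat\Sigma_n$ from $\hat\beta$ and the residuals $\hat u=Y-\hat\beta\tilde AY$ changes it by $o_p(1)$.*

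No condition relates $\beta$ to the growth rate of neighborhoods.

### 4.3. Global statistics

**Proposition 4.3.** *Let $K=2$.*

*(a) Suppose that $\kappa_n=\kappa$ is bounded away from zero and infinity, and that its integral operator on $L^2[0,1]$ has norm greater than one. Then the size of the largest component satisfies Assumption 2.2. If $\kappa\equiv\lambda>1$, let $\rho>0$ solve $1-\rho=\exp(-\lambda\rho)$ and put $\lambda_*=\lambda(1-\rho)$. Then*

$$
\operatorname{Var}(\Delta_1)\to\frac{\rho}{(1-\lambda_*)^3}-\frac{\rho^2}{(1-\lambda_*)^2},\qquad
\mathrm E\hat L_n\to\frac{\lambda_*\rho}{(1-\lambda_*)^3}.
$$

*(b) Suppose that $\kappa_n\equiv\lambda\le\exp(1)$. Then the size of a maximum matching satisfies Assumption 2.2, and $\Sigma_n\to\gamma(1-\gamma)-\lambda\gamma^2/2$, where $\gamma=\exp(-\lambda\gamma)$.*

The difference of the limits in (a) is $\rho(1-\rho)/(1-\lambda_*)^2$. This is the classical variance of Stepanov (1970), which provides an independent check on Theorem 3.1. At $\lambda=2$, the uncorrected jackknife is about 4.4 times too large.

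Normality of the giant component with finitely many types is due to Bhamidi, Budhiraja and Sakanaveeti (2024). For normality of the matching number, see Glasgow, Kwan, Sah and Sawhney (2025). Part (a) allows a continuum of types and supplies a standard error that does not use the kernel.

### 4.4. Unobserved deletion effects

In Section 4.2 we used a model of how outcomes respond to the network. It is natural to ask whether some procedure could do without such a model. Fix $\lambda\in(0,1)$ and $K=2$. Let each type determine a fair sign $\sigma_i$ and an independent uniform rank. Compare two models.

* **Homophily.** The kernel is $2\lambda\mathbf 1\{\sigma_i=\sigma_j\}$, and $Y_i=\sigma_i$.
* **Contagion.** The kernel is $\lambda$, and $Y_i$ is the sign of the highest-ranked node in the component of $i$.

**Proposition 4.4.** *Both models satisfy Assumptions 2.1 and 2.2 with $S_n=\sum_iY_i$. The limit of $\sqrt n\,\bar Y_n$ is $\mathcal N(0,1)$ under homophily and $\mathcal N(0,(1-\lambda)^{-1})$ under contagion. The two laws of $(\mathcal L_n,Y)$ are mutually contiguous. Hence no estimator of the distribution of $\sqrt n\,\bar Y_n$ based on $(\mathcal L_n,Y)$ is consistent under both.*

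The confounding of homophily and contagion emphasized by Shalizi and Thomas (2011) therefore affects even the standard error of a mean.

## 5. Conclusion

In sparse exchangeable networks with uniformly integrable kernels, a statistic with approximately local deletion effects is asymptotically normal. Its variance is estimated by the node jackknife minus the link jackknife. When the deletion effects can be computed, this gives inference that accounts for network formation and has no tuning parameter.

Our results are first order. They do not cover geometric or strategic link formation. In geometric models, components of the decomposition with cycles need not be negligible, and Proposition 3.1 describes the bias that a further correction would have to remove.

## Appendix A. Proofs of the Main Results

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change between occurrences.

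**Proof of Proposition 3.1.** By orthogonality, the term $\mathrm E[Z_HZ'_H]$ has weight $|N(H)|$ in the node sum of $\mathcal B$ and weight $\ell(H)$ in the link sum. This proves the identity. In the same way, $\mathcal A(Z')=\sum_Hs(H)\mathrm EZ_H'^2$. Therefore

$$
\operatorname{Cov}(Z,Z')-\mathcal B(Z,Z')=\sum_{H\ne\emptyset}(1-\chi(H))\,\mathrm E[Z_HZ_H'].
$$

The coefficient vanishes on trees and is at most $s(H)$ in absolute value otherwise. The Cauchy–Schwarz inequality gives the bound. ∎

**Proof of Lemma 3.1.** Fix $\epsilon>0$ and take $a_i$ and $b_e$ from Lemma B.1.

The variable $S-\Delta_i$ does not depend on any $\zeta_\alpha$ with $i\in\alpha$, and $S-\Delta_e$ does not depend on $\zeta_e$. Thus $S_H=(\Delta_i)_H$ if $i\in N(H)$, and $S_H=(\Delta_e)_H$ if $e\in H$. By symmetry, the left side of (3.1) equals

$$
\sum_{H\notin\mathcal T,\;1\in N(H)}\mathrm E(\Delta_1)_H^2+\frac1n\sum_e(|e|-1)\sum_{H\notin\mathcal T,\;e\in H}\mathrm E(\Delta_e)_H^2 .
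$$

Orthogonal projections are contractions. This expression is therefore at most $2K\epsilon$ plus twice the same expression with $a_1$ and $b_e$ in place of $\Delta_1$ and $\Delta_e$. The latter tends to zero by Lemma B.3, because $\sum_en^{1-|e|}=O(n)$. Since $\epsilon$ is arbitrary, (3.1) follows.

Next, $\Delta_1-\mathrm E\Delta_1-D_1S$ is the sum of $(\Delta_1)_H$ over nonempty $H$ with $1\notin N(H)$. For such $H$, the network $H\cup\{\{1\}\}$ is disconnected. Lemma B.3 bounds the mean square of this sum by $2\epsilon+o(1)$.

Finally, $\Delta_e-D_eS=\mathrm E_e\Delta_e$. In the notation of Appendix B, $|\mathrm E_eb_e|\le Mp_e$. Hence

$$
\frac1n\sum_e\mathrm E(\mathrm E_e\Delta_e)^2\le2\epsilon+\frac{2M^2}{n}\sum_ep_e^2=2\epsilon+o(1).
$$

This proves (3.2). ∎

**Proof of Theorem 3.1.** The assumptions are preserved under linear combinations of coordinates. By polarization and the Cramér–Wold device, we may take $v=1$. Put $\tau_n=\operatorname{Var}(\Delta_1)-\mathrm E\hat L_n$. Lemma B.1 with $\epsilon=1$ gives

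$$
Q_n:=\mathrm E\Delta_1^2+\mathrm E\hat L_n=O(1).
$$

*Step 1: concentration.* Consider $\bar\Delta$, $n^{-1}\sum_i\Delta_i^2$ and $\hat L_n$. Replace the deletion effects with $a_i$ and $b_e$ from Lemma B.1. This changes the first quantity by at most $\sqrt\epsilon$ in $L^2$. By the Cauchy–Schwarz inequality, it changes the other two by at most $C\sqrt\epsilon$ in $L^1$, with $C$ independent of $\epsilon\le1$.

After the replacement, all three quantities have variance $O(1/n)$ by Lemma B.2. Thus each original quantity, minus its mean, tends to zero in the stated norm. It follows that

$$
\mathrm E|\hat\Sigma_n-\tau_n|\to0,\qquad \mathrm E|\tilde\Sigma_n-\tau_n|\to0, \tag{A.1}
$$

where $\tilde\Sigma_n=n^{-1}\sum_i(\Delta_i-\mathrm E\Delta_1)\Delta_i-\hat L_n$.

*Step 2: a Stein identity.* Let $T=(S-\mathrm ES)/\sqrt n$, and let $h$ have bounded first and second derivatives. For a node or link $x$, define

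$$
\delta_x=h(T)-h(T-\Delta_x/\sqrt n).
$$

The operator $D_x$ annihilates the second term, so $D_xh(T)=D_x\delta_x$. Therefore $\mathcal A(h(T))\le\|h'\|_\infty^2Q_n$. Proposition 3.1 and (3.1) give

$$
\mathrm E[Th(T)]=\mathcal B(T,h(T))+o(1).
$$

Since $D_x$ is an orthogonal projection, $\mathrm E[D_xT\,D_xh(T)]=n^{-1/2}\mathrm E[\delta_xD_xS]$. Taylor's formula gives $\sqrt n\,\delta_x=\Delta_xh'(T)+R_x$, where

$$
|R_x|\le Cq_n(\Delta_x),\qquad q_n(y)=|y|\min\{1,|y|/\sqrt n\}.
$$

The function $q_n$ is 2-Lipschitz, and $q_n(y)\le M|y|/\sqrt n$ for $|y|\le M$. Lemma B.1 therefore implies

$$
\mathrm ER_1^2+\frac1n\sum_e\mathrm ER_e^2\to0 .
$$

By the Cauchy–Schwarz inequality, we may drop the remainders from $\mathcal B(T,h(T))$. By (3.2), we may also replace $D_iS$ with $\Delta_i-\mathrm E\Delta_1$ and $D_eS$ with $\Delta_e$. This gives $\mathcal B(T,h(T))=\mathrm E[\tilde\Sigma_nh'(T)]+o(1)$. Using (A.1), we obtain

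$$
\mathrm E[Th(T)]-\tau_n\,\mathrm Eh'(T)\to0. \tag{A.2}
$$

*Step 3: conclusion.* Taking $h(y)=y$ in (A.2) gives $\Sigma_n-\tau_n\to0$. This proves (a), and (b) follows from (A.1).

Suppose that $\Sigma_n\to\Sigma$ along a subsequence. The variables $T$ are bounded in $L^2$, so they are tight and uniformly integrable. Let $\varphi$ be the characteristic function of any weak limit point. Applying (A.2) to $h(y)=\cos(ty)$ and $h(y)=\sin(ty)$ yields $\varphi'(t)=-\Sigma t\varphi(t)$. Thus $\varphi(t)=\exp(-\Sigma t^2/2)$, which proves (c). ∎

**Proof of Proposition 4.1.** It suffices to consider subsequences on which $\Sigma_n$ converges to a positive definite $\Sigma$. Write $\sqrt n(\hat\theta_n^*-\hat\theta_n)=\sum_iw_iz_i$.

With probability tending to one, $0\prec\hat\Sigma_n\preceq\hat J_n$. On this event,

$$
\sum_iz_iz_i^\top=\hat\Sigma_n,\qquad \|z_i\|\le\|\Delta_i-\bar\Delta\|/\sqrt n .
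$$

Assumption 2.2 implies $\max_i\|\Delta_i\|=o_p(\sqrt n)$, because

$$
\max_i\|\Delta_i\|\le M+\Big(\sum_i\|\Delta_i-a_n(B_r(i))\|^2\Big)^{1/2}.
$$

By the Lindeberg theorem, the conditional law of $\sum_iw_iz_i$ converges weakly, in probability, to $\mathcal N(0,\Sigma)$. Theorem 3.1 gives the same limit for $\sqrt n(\hat\theta_n-\theta_n)$.

The continuous mapping theorem for $j=1$, and the delta method for $j=2$, show that $T_{j,n}$ and $T^*_{j,n}$ have a common limit. Its distribution function is continuous and is strictly increasing on its support. Pólya's theorem and the convergence of quantiles complete the proof. ∎

**Proof of Proposition 4.2.** Write $S_n=\sum_{k\ge0}\beta^kS^{(k)}$, where $S^{(k)}=\mathbf 1^\top\tilde A^ku$. Let $d_j=\sum_iA_{ij}$. Since $d^\top\tilde A=d^\top$, we have $(\mathbf 1^\top\tilde A^l)_j\le d_j$ for every $l\ge0$ and every nonisolated $j$.

Let $\tilde A_e$ be the normalized matrix after a present link $e$ is deleted. Only the rows $j\in e$ change, and row $j$ changes by at most $2K/d_j$ in $\ell^1$ norm. The identity

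$$
\tilde A^k-\tilde A_e^k=\sum_{l<k}\tilde A^l(\tilde A-\tilde A_e)\tilde A_e^{k-1-l}
$$

shows that the deletion changes $S^{(k)}$ by at most $2K^2k\|u\|_\infty$.

Let $g_i$ be the number of links containing $i$. Delete these links one at a time, and then delete the isolated node. The total change in $S^{(k)}$ is at most $(1+2K^2kg_i)\|u\|_\infty$.

The statistic $\sum_{k\le r}\beta^kS^{(k)}$ is covered by Example 2.1. The remainder has link effects at most $Ct_r$ and node effects at most $C(1+g_i)t_r$, where $t_r=\sum_{k>r}k|\beta|^k\to0$. Since $\mathrm Eg_1^2$ is bounded, Assumption 2.2 follows.

For the last claim, note that $\|\hat u-u\|_\infty\le C|\hat\beta-\beta|$ and that $S^{(k)}$ is linear in $u$. On the event $|\hat\beta|\le(1+|\beta|)/2$, the same bounds show that estimation changes $\Delta_e$ by at most $C|\hat\beta-\beta|$. It changes $\Delta_i$ by at most $C(1+g_i)|\hat\beta-\beta|$. Hence $\hat\Sigma_n$ changes by $o_p(1)$. ∎

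**Proof of Proposition 4.3.** (a) We use the following consequence of Theorem 1.4 in Bollobás, Janson and Riordan (2010). Suppose that nonrandom matrices $(m_{ij})$ converge in cut distance to an irreducible kernel with operator norm greater than one. Then, for large $n$, the graph with independent link probabilities $m_{ij}/n$ has a component with at least $cn$ nodes, except with probability at most $\exp(-cn)$.

Choose $0<\eta<\inf\kappa$ such that $\kappa'=\kappa-\eta$ still has operator norm greater than one. Let $G'\subset G_n$ be the graph with kernel $\kappa'$. The cut distance between $(\kappa'(\xi_i,\xi_j))$ and $\kappa'$ has mean tending to zero, by the sampling lemma (Lovász, 2012, Chapter 10). It changes by at most $C/n$ when one type changes. By McDiarmid's inequality, it exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-c\sqrt n)$. Thus $G'$ has a component $\mathcal C$ with at least $cn$ nodes, except with probability $O(\exp(-c\sqrt n))$.

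Given the types and $G'$, every remaining pair is linked in $G_n$ independently, with probability at least $\eta/n$. Reveal the links among the nodes outside $\mathcal C$. A resulting component with $k$ nodes stays unattached to $\mathcal C$ with probability at most $\exp(-c\eta k)$.

Let $m_j(G)$ be the size of the component of $j$ in $G$, set to zero on one chosen largest component. If $m_j(G_n)\ge k$, then either the component of $j$ avoids $\mathcal C$, or some component with at least $cn$ nodes does. Consequently,

$$
\mathrm P(m_j(G_n)\ge k)\le\exp(-ck)+C\exp(-c\sqrt n). \tag{A.3}
$$

The same argument applies to $G_n-1$. The bound also holds for $G_n-e$ up to a factor of two. Indeed, $G_n-e=G_n$ on the event $\{nU_e>\sup\kappa\}$, which is independent of $G_n-e$ and has probability at least $1/2$ for large $n$.

For $e=\{i,j\}$, we have

$$
0\le\Delta_1\le1+\sum_{l\sim1}m_l(G_n-1),\qquad 0\le\Delta_e\le m_i(G_n-e)+m_j(G_n-e).
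$$

The indicator of each deleted link $f$ is at most $\mathbf 1\{nU_f\le\sup\kappa\}$, which is independent of the reduced graph. By (A.3), both $\mathrm E\Delta_1^3$ and $n^{-1}\sum_e\mathrm E\Delta_e^3$ are bounded.

Call a component of the reduced graph small if it has fewer than $k$ nodes. We approximate the deletion effects as follows.

* For node 1, use zero if its degree exceeds $k$ or all adjacent components are small. Otherwise use one plus the total size of the adjacent small components.
* For a link, use the size of the small component if exactly one endpoint lies in a small component. Otherwise use zero.

These are bounded functions of the $k$-neighborhoods. By (A.3), each adjacent component is either small or the largest one, apart from an event whose probability vanishes as $n\to\infty$ and then $k\to\infty$. In this limit the approximations equal the true effects with probability tending to one, conditionally on presence in the case of a link. The third-moment bounds now give Assumption 2.2.

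For $\kappa\equiv\lambda$, neighborhoods converge in law to Poisson($\lambda$) branching trees. The numbers of surviving and finite branches at the root are independent Poisson variables with means $\lambda\rho$ and $\lambda_*$. The finite branches are Poisson($\lambda_*$) trees. Let $Z$ be the total size of such a tree, so that

$$
\mathrm EZ=(1-\lambda_*)^{-1},\qquad \mathrm EZ^2=(1-\lambda_*)^{-3}.
$$

Then $\Delta_1$ converges in law to $Z$ times an independent Bernoulli($\rho$) variable. The effect of a present link converges to $Z$ times an independent Bernoulli($2\rho(1-\rho)$) variable. Since $\mathrm E|\mathcal L_n|/n\to\lambda/2$, the stated limits follow.

(b) Let $\nu(G)$ be the size of a maximum matching, and put $I(i;G)=\mathbf 1\{\nu(G-i)=\nu(G)\}$. Considering whether a matching uses node $i$, or the link $e=\{i,j\}$, gives

$$
I(i;G)=\prod_{l\sim i}\big(1-I(l;G-i)\big),\qquad \Delta_i=1-I(i;G),\qquad \Delta_e=I(i;G-e)\,I(j;G-i)
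$$

for every graph $G$ containing $e$.

If the $r$-neighborhood is a tree, iterate the recursion to depth $r$. Setting all boundary values to zero, or all to one, gives two local variables that bracket $I$. As $n\to\infty$, their means tend to the $r$-th iterates of $y\mapsto\exp(-\lambda y)$ started at zero and one. For $\lambda\le\exp(1)$, both iterates converge to $\gamma$ (Karp and Sipser, 1981). Thus Assumption 2.2 holds and $\operatorname{Var}(\Delta_1)\to\gamma(1-\gamma)$.

The two sides of a present link converge to independent trees. Hence $\mathrm E\hat L_n\to\lambda\gamma^2/2$, and Theorem 3.1(a) gives the variance. ∎

**Proof of Proposition 4.4.** Under homophily, $\Delta_i=\sigma_i$, $\Delta_e=0$ and $\Sigma_n=1$.

Under contagion, a deletion effect is a function of the component concerned and is at most twice its size in absolute value. Component sizes have bounded moments, by comparison with a subcritical branching process. Thus Assumption 2.2 holds. Given the graph, the components have independent fair signs. Hence $\Sigma_n$ is the expected size of the component of node 1, which tends to $(1-\lambda)^{-1}$. Theorem 3.1 gives the limit laws.

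Both models are supported on pairs $(G,y)$ with $y$ constant on components. Suppose that $G$ has $m$ links and $k$ components. Put $p=\lambda/n$ and $t=n^{-1/2}\sum_iy_i$. The number of pairs with equal signs is $b=(n^2+nt^2)/4-n/2$. The probabilities of $(G,y)$ under homophily and contagion are, respectively,

$$
2^{-n}(2p)^m(1-2p)^{b-m}\qquad\text{and}\qquad 2^{-k}p^m(1-p)^{\binom n2-m}.
$$

Their log ratio is

$$
(m-n+k)\log2-\lambda t^2/2+O(1+m/n).
$$

The quantity $m-n+k$ is nonnegative and is at most the number of cycles. A given cycle of length $l$ has probability $2p^l$ under homophily and $p^l$ under contagion. The expected number of cycles is therefore at most $\sum_{l\ge3}\lambda^l/l$ under either model. The variables $t$ and $m/n$ are also tight under both.

The log likelihood ratio is thus tight under both laws, which implies mutual contiguity. An estimated distribution function that converges in probability to the standard normal one under homophily must then do so under contagion. ∎

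## Appendix B. Auxiliary Results

Throughout, $v=1$. Fix $r$, $M$ and $L\ge1$, and let $n>L$. Constants may depend on $r$, $M$, $L$ and $K$.

Let $\Gamma\subset\mathcal I_n$ consist of all nodes and all $e$ with $n^{|e|-1}U_e\le L$. Each member $\alpha$ carries the mark $\zeta_\alpha$. Memberships in $\Gamma$ are mutually independent and independent of the types. Their probabilities satisfy

$$
p_\alpha\le Ln^{1-|\alpha|},\qquad \sum_\alpha p_\alpha\le Cn,\qquad \sum_ep_e^2\le C.
$$

For $x\in\mathcal I_n$, let $B_r^\Gamma(x)$ consist of the members of $\Gamma\cup\{x\}$ whose nodes all lie within distance $r$ of $x$ in $\Gamma$. Its size does not depend on $\zeta_x$. A breadth-first exploration is dominated by a branching process in which each node has a binomial number of links of each size, with bounded mean. Hence

$$
\sup_{n,x}\mathrm E|B_r^\Gamma(x)|^q<\infty\quad\text{for all }q\ge1. \tag{B.1}
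$$

We call $Z$ *local at $x$* if it is a function of the marked set $B_r^\Gamma(x)$, satisfies $|Z|\le M$, and vanishes when $x\notin\Gamma$. A link outside $B_r^\Gamma(x)$ lies on no path of length at most $r$ from $x$. This gives the following property:

$$
\text{changing }\zeta_\alpha\text{ affects }Z\text{ only if }\alpha\in B_r^\Gamma(x)\text{ before or after the change.} \tag{B.2}
$$

**Lemma B.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $\epsilon>0$ there are $r,M,L$, and variables $a_i$ local at $i$ and $b_e$ local at $e$, such that for all large $n$ and all $i$,*

$$
\mathrm E(\Delta_i-a_i)^2+\frac1n\sum_e\mathrm E(\Delta_e-b_e)^2\le\epsilon .
$$

*Proof.* Take $r,M,a_n,b_n$ from Assumption 2.2 with $\epsilon/4$ in place of $\epsilon$. Define $a_i$ and $b_e$ by evaluating these functions on the network with link set $\mathcal L_n\cap\Gamma$. Set $b_e=0$ for $e\notin\mathcal L_n\cap\Gamma$. These variables are local. Since they are bounded, it suffices to show that the truncation affects an arbitrarily small multiple of $n$ nodes and links on average, for $L$ large and uniformly in $n$.

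By Assumption 2.1,

$$
\frac1n\mathrm E|\mathcal L_n\setminus\Gamma|\le\sum_{k=2}^K\mathrm E\big(\kappa_n(\xi_1,\dots,\xi_k)-L\big)_+\to0
$$

as $L\to\infty$, uniformly in $n$. Let $g_i$ be the number of present links containing $i$. The display and (B.1) show that $g_1$ is uniformly integrable. For any random node set $A$ and any $t>0$,

$$
\frac1n\mathrm E\sum_{i\in A}g_i\le\frac tn\,\mathrm E|A|+\mathrm E[g_1\mathbf 1\{g_1>t\}].
$$

So if $\mathrm E|A|/n$ is small, then so are the expected numbers of links meeting $A$ and of nodes adjacent to $A$, divided by $n$.

Apply this fact $r+1$ times, starting from the nodes of the links in $\mathcal L_n\setminus\Gamma$. It controls the nodes within distance $r$ of such a link and the present links meeting those nodes. All other $r$-neighborhoods are unchanged by the truncation. ∎

**Lemma B.2.** *If $Z_x$ is local at $x$ for every $x\in\mathcal I_n$, then $\operatorname{Var}(\sum_xZ_x)\le Cn$.*

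*Proof.* Replace $\zeta_\alpha$ with an independent copy. The sum changes only if $\alpha\in\Gamma$ before or after the replacement, which has probability at most $2p_\alpha$. By (B.2), only terms with $x\in B_{r+1}^\Gamma(\alpha)$ can change. The size of this set is independent of both values of $\zeta_\alpha$. The Efron–Stein inequality and (B.1) bound the variance by

$$
4M^2\sum_\alpha p_\alpha\,\mathrm E|B_{r+1}^\Gamma(\alpha)|^2\le Cn .\qquad ∎
$$

**Lemma B.3.** *Let $\mathcal H_x$ be the family of nonempty $H$ for which $H\cup\{x\}$ is not a tree. If $x$ is a link, require in addition that $x\in H$. Then, uniformly over $x$ and over variables $Z$ local at $x$,*

$$
\sum_{H\in\mathcal H_x}\mathrm EZ_H^2=o(n^{1-|x|}).
$$

*Proof.* *Large sets.* Let $Z^{(\alpha)}$ be the value of $Z$ after $\zeta_\alpha$ is resampled. By (B.2), it differs from $Z$ only if $x\in\Gamma$ and $\alpha\in B_r^\Gamma(x)$ in one of the two configurations. Thus

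$$
\sum_H|H|\,\mathrm EZ_H^2=\frac12\sum_\alpha\mathrm E(Z-Z^{(\alpha)})^2\le4M^2p_x\,\mathrm E|B_r^\Gamma(x)|\le Cn^{1-|x|}.
$$

The sets with $|H|>m$ therefore contribute at most $Cn^{1-|x|}/m$.

*Small sets.* Fix $m$, and take $H\in\mathcal H_x$ with $|H|\le m$. Let $H^+=H\cup\{x\}$ have $k$ components. Note that $\ell(H^+)=\ell(H)$. We claim that

$$
\mathrm EZ_H^2\le C_m\,n^{-\ell(H)-2(k-1)}. \tag{B.3}
$$

For each $\alpha$, fix a reference value of $\zeta_\alpha$. For a link, choose one with $U_\alpha=1$, so that the link is outside $\Gamma$. Let $\nabla_\alpha Z$ be $Z$ minus its value with $\zeta_\alpha$ set to the reference value, and let $\nabla_H=\prod_{\alpha\in H}\nabla_\alpha$. Since $(I-\mathrm E_\alpha)\nabla_\alpha=I-\mathrm E_\alpha$,

$$
\mathrm EZ_H^2\le\mathrm E\big(\mathrm E[\nabla_HZ\mid\zeta_\alpha:\alpha\in H]\big)^2 .
$$

Let $O$ be the event that every member of $H$ lies within distance $r$ of $x$ in $\Gamma\cup H$. This event is independent of $(\zeta_\alpha)_{\alpha\in H}$. We have $|\nabla_HZ|\le2^mM$, and $\nabla_HZ=0$ if some member of $H$ is outside $\Gamma$. By (B.2), $\nabla_HZ$ also vanishes outside $O$, because setting variables to their reference values can only remove links. Hence

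$$
\mathrm EZ_H^2\le4^mM^2\,\mathrm P(H\subset\Gamma)\,\mathrm P(O)^2\le C_m\,n^{-\ell(H)}\,\mathrm P(O)^2 .
$$

On $O$, there is a family $F\subset\Gamma\setminus H$ of at most $rm$ links such that $H^+\cup F$ is connected. Suppose that $F$ uses $w$ nodes outside $N(H^+)$. Connectivity forces $\ell(F)\ge w+k-1$. There are at most $C_mn^w$ such families, and each lies in $\Gamma$ with probability at most $C_mn^{-\ell(F)}$. Summing over $w\le Krm$ gives $\mathrm P(O)\le C_mn^{-(k-1)}$. This proves (B.3).

Up to relabeling of the nodes outside $x$, the number of shapes of $H$ with $|H|\le m$ is bounded in $n$. Each shape has at most $n^{|N(H^+)|-|x|}$ copies. By (B.3), their total contribution is at most

$$
C_m\,n^{1-|x|}\,n^{-(k-\chi(H^+))-(k-1)} .
$$

Both $k-\chi(H^+)$ and $k-1$ are nonnegative integers, and they vanish together only if $H^+$ is a tree. Therefore

$$
\sum_{H\in\mathcal H_x}\mathrm EZ_H^2\le n^{1-|x|}\Big(\frac Cm+\frac{C_m}{n}\Big).
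$$

Letting $n\to\infty$ and then $m\to\infty$ completes the proof. ∎
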